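\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\Q}{\mathcal Q}
\newcommand{\tB}{\widetilde B}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}

\title{Universally Optimal Designs for Interference Models\\ in Two or More Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hedayat, Xu and Zheng (2017) found the arrays that support universally optimal approximate designs when blocks are planar, side effects are undirectional and the covariance is of type-H. We relax all three assumptions. For type-H covariance we give a closed-form solution in every dimension $d\ge2$, for all side lengths at least three, any number of treatments, and side effects that may differ among the $2d$ directions. For first-order conditional autoregressive errors of any fixed positive strength, we characterize all universally optimal approximate designs, provided that the sides are sufficiently long and the number of treatments is at least an explicit constant (25 in the plane). These designs give a positive fraction of the plots the same treatment as a neighbor.
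\end{abstract}

\section{Introduction}

When a treatment acts on adjacent plots as well as its own, the information in a block design depends on the arrangement inside each block. For linear blocks, Kunert and Martin (2000), Kunert and Mersmann (2011) and Zheng (2015) derived optimal designs by developing the method of Kushner (1997). Zheng, Ai and Li (2017) treated circular blocks and found that neighbor balanced designs can lose much efficiency under correlated errors. Planar blocks with spatial correlation, but without side effects, were studied by Morgan and Uddin (1991) and Uddin and Morgan (1997).

The work closest to ours is Hedayat, Xu and Zheng (2017), abbreviated HXZ. They characterized the universally optimal designs for planar blocks by linear equations. These involve two numbers $x^*,y^*$ and a set $\Q$ of arrays, defined by an optimization over exponentially many arrays. Their Theorems 4--6 solve this optimization for type-H covariance and a side effect common to all directions. For other covariances they rely on computer search. A journal version appeared in 2020. We have seen only its abstract, which also concerns planar blocks, so our comparisons refer to the 2017 text.

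This paper has two main results. First, for type-H covariance we find $x^*,y^*,\Q$ for every box of dimension $d\ge2$ with sides at least three, every number $t\ge2$ of treatments, and every pattern of equalities among the $2d$ directional side effects. Second, we determine $x^*$ and characterize $\Q$ under positive first-order conditional autoregressive correlation, again for all these models. Here the sides must exceed a constant depending on $d$ and the correlation, which we do not compute, and $t$ must be at least $(4d^3+6d^2+8d+3)/3$. Correlation changes the form of the answer. With at least as many treatments as plots, the type-H optimum repeats a treatment only next to a corner. The autoregressive optimum repeats treatments only in the interior, and does so with positive density.

Section \ref{sec:not} sets up the problem and Section \ref{sec:gen} gives the optimality condition. Sections \ref{sec:H} and \ref{sec:car} state the results for the two covariance structures. Section \ref{sec:ex} contains examples, and the longer proofs are in the appendix.

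\section{Notations and formulations}\label{sec:not}

A block is a box $\Omega=\prod_{k=1}^d\{1,\dots,a_k\}$ with $p=\prod_k a_k$ plots. Throughout, $d\ge2$, $t\ge2$ and all $a_k\ge3$. An \emph{array} is a map $s:\Omega\to\{1,\dots,t\}$. We write $T_s$ for its $p\times t$ incidence matrix and $f_h$ for the replication of treatment $h$ in it. If block $i$ receives the array $s_i$, the response on plot $u$ is
\begin{equation}\label{model}
y_{iu}=\beta_i+\tau_{s_i(u)}+\sum_{e:\,u+e\in\Omega}\gamma_{g(e),\,s_i(u+e)}+\varepsilon_{iu}.
\end{equation}
Here $e$ runs over the $2d$ signed unit vectors, and the \emph{grouping} $g(\cdot)$ specifies which directions share their side effects. The model of HXZ has $d=2$ and one group. The fully directional model has $2d$ groups. Errors have mean zero, are uncorrelated between blocks, and have positive definite covariance $\Sigma$ within a block.

Let $K_e$ be the matrix whose $(u,v)$ entry indicates $v=u+e$, and let $N_g$ be the sum of the $K_e$ in group $g$. With $J$ a matrix of ones, put $B_t=I-J/t$ and $\tB=\Sigma^{-1}-\Sigma^{-1}J\Sigma^{-1}/(1^\top\Sigma^{-1}1)$. An approximate design, or \emph{measure}, is a probability vector $\xi=(p_s)$ on the arrays. Its information matrix per block for $\tau$ is given by
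\begin{equation}\label{info}
v^\top C_\xi v=\min_{(\gamma_g)}\sum_sp_s\Big\|\tB^{1/2}\Big(T_sv+\sum_gN_gT_s\gamma_g\Big)\Big\|^2 .
\end{equation}
As in Kiefer (1975), $\xi$ is \emph{universally optimal} if it maximizes $\Phi(C_\xi)$ for every concave, nondecreasing and permutation invariant $\Phi$.

Distances in $\Omega$ are $\ell_1$ distances. Let $A_k$ be the adjacency matrix along axis $k$, which has $E_k=p-p/a_k$ edges, and let $A=\sum_kA_k$. The degree vectors are $\delta_k=A_k1$ and $\delta=A1$, and $D=\operatorname{diag}(\delta)$. A plot is \emph{interior} if its degree is $2d$, and a \emph{boundary} plot otherwise. \emph{Corners} have degree $d$. Two distinct plots with the same treatment form a \emph{like pair}. An adjacent like pair is a \emph{domino}. It is a \emph{corner domino} if it contains a corner, and an \emph{interior domino} if both its plots are interior. An array has $z_k$ dominoes along axis $k$ and $z=\sum_kz_k$ in all.

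We study the family
\begin{equation}\label{car}
\Sigma^{-1}=P=I+\lambda(D-A),\qquad\lambda\ge0,
\end{equation}
for which $\tB=P-J/p$. The case $\lambda=0$ covers all type-H matrices $\Sigma=cI+v1^\top+1v^\top$, since these only rescale $\tB$. For $\lambda>0$, (\ref{car}) is a conditional autoregression (Besag, 1974), in the form used by Leroux, Lei and Breslow (2000). Finally, put
\begin{gather*}
m=\max(p-t,0),\qquad S_0=2\sum_kp/a_k,\qquad S_1=\sum_u\delta(u),\qquad S_2=\sum_u\delta(u)^2,\\
\eta=S_1+(\lambda-1/p)S_2-(S_2-S_1^2/p+\lambda S_0)/t,\\
b(x)=p-1+\lambda S_1-2(\lambda+1/p)S_1x+\eta x^2 .
\end{gather*}

\section{The general optimality condition}\label{sec:gen}

For $x\in\mathbb R^d$ define
\[
L=I+\sum_kx_kA_k,\qquad R_s=LT_sB_t,\qquad q_s(x)=\tr(R_s^\top\tB R_s).
\]
Each $q_s$ is a nonnegative convex quadratic. A scalar argument $x$ stands for $(x,\dots,x)$, and $q_s'=\sum_k\partial_kq_s$ is the derivative in that scalar. We call $(x^*,y^*,\Q)$, with $x^*$ scalar, a \emph{solution} if $y^*=\max_sq_s(x^*)$, the set of maximizers is $\Q$, and
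\begin{equation}\label{hull}
0\in\operatorname{conv}\{\nabla q_s(x^*):s\in\Q\}\subset\mathbb R^d .
\end{equation}
For one group, only the sum of the $d$ coordinates in (\ref{hull}) would matter. The full condition makes one triple serve every grouping. When the sides are unequal it does not follow from symmetry, and we shall have to prove it. The arguments of this section adapt those of Kushner (1997) and Zheng (2015).

\begin{lemma}\label{lem:sym}
Assume (\ref{car}), and fix a grouping and a scalar $x$.

(i) Every measure satisfies $C_\xi\le\sum_sp_sR_s^\top\tB R_s$. Equality holds if and only if $\sum_sp_sT_s^\top N_g^\top\tB R_s=0$ for all $g$.

(ii) If $\sum_sp_s\nabla q_s(x)=0$, then some measure has information matrix $\sum_sp_sq_s(x)B_t/(t-1)$.
\end{lemma}

\begin{proof}
For (i), take $\gamma_g=xB_tv$ in (\ref{info}) and use $\tB T_s1=0$. The equality conditions are the normal equations.

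For (ii), observe that $\partial_kq_s$ is the sum of $2\tr(T_s^\top K_e^\top\tB R_s)$ over the two directions $e$ of axis $k$. Reflecting $s$ through the center of $\Omega$ exchanges these two terms and preserves $q_s$. Average the measure over this reflection and over all treatment permutations. Then each matrix $\sum_sp_sT_s^\top K_e^\top\tB R_s$ is completely symmetric, has trace zero and annihilates $1$, so it vanishes. Thus equality holds in (i), and the right side there is a multiple of $B_t$ with trace $\sum_sp_sq_s(x)$.
\end{proof}

\begin{theorem}\label{thm:les}
Assume (\ref{car}), let $(x^*,y^*,\Q)$ be a solution, and evaluate $R_s$ at $x^*$. For every grouping in (\ref{model}), universally optimal measures exist and have $C_\xi=y^*B_t/(t-1)$. They are exactly the measures satisfying
\begin{align}
\sum_sp_sT_s^\top\tB R_s&=y^*B_t/(t-1),\label{les1}\\
\sum_sp_sT_s^\top N_g^\top\tB R_s&=0\quad\text{for every }g,\label{les2}\\
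p_s&=0\quad\text{for }s\notin\Q.\label{les3}
\end{align}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:sym}, $\tr C_\xi\le y^*$ for all $\xi$, and $y^*B_t/(t-1)$ is attained. Averaging $C_\xi$ over permutations gives $\tr(C_\xi)B_t/(t-1)$, so the attained matrix is universally optimal. The strictly concave criterion $\log\det(I+C)$ shows that no other matrix is. Now $\tr C_\xi=y^*$ is equivalent to (\ref{les2}) and (\ref{les3}), and under (\ref{les2}) the matrix $C_\xi$ is the left side of (\ref{les1}).
\end{proof}

For $d=2$ and one group, these are the equations of Theorem 3 of HXZ, except for the right factor $B_t$ in (\ref{les2}). That factor also appears in Zheng (2015), and is needed when $x^*\ne0$.

\section{The supporting set when $\Sigma$ is of type-H}\label{sec:H}

Let $\omega_0(x)=2x-(1+dx)\{1+(d+1)x\}/p$. Its smaller root is
\[
x_0=\frac{2p-2d-1-\sqrt{(2p-2d-1)^2-4d(d+1)}}{2d(d+1)} .
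\]
Put $m_0=S_1/(2p-2d-1)$. Since $S_1\le2dp-2d\,3^{d-1}$, we have $m_0<d$. An array is \emph{balanced} if its $t$ replications differ by at most one.

\begin{theorem}\label{thm:H}
Let $\Sigma=I$, $d\ge2$, $t\ge2$ and all $a_k\ge3$. A solution is given as follows.

(I) If $m\ge m_0$, then $x^*=0$, $\Q$ is the set of balanced arrays, and
$y^*=p-\{p^2+r(t-r)\}/(pt)$, where $r=p-t\lfloor p/t\rfloor$.

(II) If $m<m_0$, put
\[
\hat x=\frac{S_1-m(2p-2d-1)}{p\eta-2md(d+1)} .
\]
Then $x^*=\min(\hat x,x_0)>0$ and $y^*=b(x^*)+2m\,\omega_0(x^*)$. If $\hat x\ge x_0$, which always holds for $t\ge p$, then $\Q$ consists of the arrays whose like pairs are all corner dominoes. If $\hat x<x_0$, it consists of those among them with exactly $m$ dominoes.
\end{theorem}

So the best attainable information is the same whether one fits one set of side effects or $2d$ sets. For $t\le p-d$ it equals the best information in the model without side effects.

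In the plane $1<m_0<2$, which gives the three ranges of $t$ in HXZ. For $t=p-1$ our statement differs from their Theorem 5(I) in two respects. The value of $x^*$ printed there is $\hat x/2$, although the coefficients in its proof give $\hat x$. Also, $\hat x$ can exceed $x_0$; see Example \ref{ex:33}. HXZ also cover sides of length two, which we do not.

\section{The supporting set under spatial correlation}\label{sec:car}

Fix $\lambda>0$ in (\ref{car}) and put
\begin{gather*}
\mu=1+2d\lambda,\qquad\rho=\lambda/\mu,\qquad\sigma=\sqrt{1-(6d-3)\rho^2},\qquad x_-=\frac{\rho}{1+\sigma},\\
w(x)=2\mu x-\lambda-(6d-3)\lambda x^2,\qquad\omega(x)=w(x)-(1+2dx)^2/p,\\
U(x)=p+\lambda S_1-2\lambda S_1x+(S_1+\lambda S_2)x^2-\{p+2S_1x+(S_2+\lambda S_0)x^2\}/t .
\end{gather*}
The smaller root of $w$ is $x_-$, and $w'(x_-)=2\mu\sigma>0$. Hence for large $p$ the function $\omega$ has a smaller root $x_+>x_-$, with $x_+=x_-+O(1/p)$.

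Two distinct plots are \emph{close} if their distance is at most three. A plot is close to at most $N-1$ others, where
\[
N=(4d^3+6d^2+8d+3)/3 .
\]
An array is \emph{separated} if every close like pair is an interior domino. Its dominoes are then disjoint. With $\ell=L1$, so that $\ell_u=1+x\delta(u)$ for scalar $x$, define the \emph{load} $\Lambda_h=\sum_{u:s(u)=h}\ell_u$ of treatment $h$. Let $V_s(x)=\sum_{h=1}^t(\Lambda_h-\bar\Lambda)^2$, where $\bar\Lambda$ is the mean load.

In the next two theorems, $a_0(d,\lambda)$ is a sufficiently large constant that does not depend on $t$.

\begin{theorem}\label{thm:few}
Let $\lambda>0$, $\min_ka_k\ge a_0(d,\lambda)$ and $N\le t\le2p/3$. Let $V^*$ be the minimum of $V_s(x_-)$ over separated arrays. A solution is
\[
x^*=x_-,\qquad y^*=U(x_-)-V^*/p,\qquad\Q=\{s\text{ separated}:V_s(x_-)=V^*\}.
\]
Moreover $0\le V^*\le t(1+2dx_-)^2/4$.
\end{theorem}

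Thus $x^*$ depends on neither the block size nor $t$, and balance of loads takes the place of balance of replications. We have no closed form for $V^*$, but the bound determines $y^*$ to within $O(t/p)$.

For larger $t$, order the degrees of the plots as $\delta_{(1)}\le\dots\le\delta_{(p)}$, and for $0\le i\le m$ put
\[
F_i(x)=\sum_{h=1}^i(1+x\delta_{(h)})(1+x\delta_{(2i+1-h)}),\qquad
g_i(x)=b(x)+2(m-i)\omega(x)-2F_i(x)/p .
\]

\begin{theorem}\label{thm:many}
Let $\lambda>0$, $\min_ka_k\ge a_0(d,\lambda)$ and $t>2p/3$. Let $x^*$ minimize $\max_{0\le i\le m}g_i$ on $[x_-,x_+]$, with minimum $y^*$. Then $(x^*,y^*,\Q)$ is a solution, where $\Q$ is as follows.

(I) If $x^*=x_+$, then $y^*=b(x_+)$ and $\Q$ consists of the arrays whose like pairs are all interior dominoes. This case holds whenever $t\ge(1-x_-)p$.

(II) If $x^*<x_+$, then $\Q$ consists of the separated arrays with all $f_h\le2$ that have the following form, for some $i$ with $g_i(x^*)=y^*$. There are exactly $m-i$ dominoes and $i$ other like pairs $\{u,v\}$, and the sum of $\ell_u\ell_v$ over the latter, at $x^*$, is $F_i(x^*)$.
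\end{theorem}

From now on, $o(\cdot)$ refers to $\min_ka_k\to\infty$ with $d$ and $\lambda$ fixed, uniformly in $t$. The next result gives the density of dominoes, and the leading term of the optimum for a wider range of $t$.

\begin{theorem}\label{thm:asy}
Let $\lambda>0$ and take any grouping.

(i) For all $a_k\ge3$ and $t\ge2$, every measure has $\tr C_\xi\le U(x_-)$.

(ii) For $t\ge4d$,
\[
p^{-1}\max_\xi\tr C_\xi=\mu(1-4d\rho x_-+2dx_-^2)-(1+2dx_-)^2/t+o(1).
\]

(iii) For $t\ge N$, the mean number of dominoes in any universally optimal measure is $\nu p+o(p)$, where
\[
\nu=dx_-+\frac{d(1+2dx_-)}{\mu\sigma t}.
\]
\end{theorem}

\section{Examples}\label{sec:ex}

\subsection{Type-H covariance}

\begin{example}
For $3\times3\times3$ blocks, $S_1=108$, $S_2=450$, $m_0=108/47$ and $x_0\approx0.0214$. If $t\le24$, then $\Q$ is the set of balanced arrays. If $t=25$, then $x^*=\hat x\approx0.0058$ and every supporting array has two corner dominoes. If $t\ge26$, then $x^*=x_0$.
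\end{example}

\begin{example}\label{ex:33}
For $3\times3$ blocks and $t=8$ we find $\hat x=22/263\approx0.0837$, while $x_0=(13-\sqrt{145})/12\approx0.0799$. An optimal measure has on average $-b'(x_0)/\{2\omega_0'(x_0)\}\approx1.04$ corner dominoes. So arrays with one domino do not suffice.
\end{example}

\subsection{Spatial correlation}

\begin{example}
Take large planar blocks and $\lambda=1$, so that $\rho=1/5$ and $\sigma=4/5$. Then $x^*=1/9$ exactly for $25\le t\le2p/3$. For $t\ge p$ we have $y^*/p\to353/81$, and about $4/9$ of the plots lie in dominoes. In that range, a measure that is optimal for $\Sigma=I$ has $\tr C_\xi\le b(\rho)+O(1)=21p/5+o(p)$, by Lemma \ref{lem:sym}(i) and (\ref{pair}) below. Its efficiency $\tr C_\xi/y^*$ is therefore at most $0.964+o(1)$.
\end{example}

\begin{example}
The conclusion of Theorem \ref{thm:many}(I) can also be checked directly in small blocks. Take $6\times6$ blocks, $t=36$ and $\lambda=1/4$. Then $x_+=(68-\sqrt{3654})/97\approx0.0779$ and $b(x)=65-200x/3+1271x^2/6$. We have $x_+<2\rho$ and $\lambda(1-3x_+/2)>(1+4x_+)/36$. By the bounds in the proof of Lemma \ref{lem:wt}(i), every pair other than an interior domino then contributes negatively to (\ref{pair}). Since $-b'(x_+)/\{2\omega'(x_+)\}\approx5.015$, a mixture of arrays with five and six interior dominoes and their transposes gives (\ref{hull}). Hence $y^*\approx61.09$.
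\end{example}

\section{Appendix}

Lemma \ref{lem:coef} expresses $q_s$ as a sum over like pairs, and is all that Theorem \ref{thm:H} needs. Lemma \ref{lem:wt} evaluates the terms when $\lambda>0$. The proofs of Theorems \ref{thm:few}--\ref{thm:asy} also use the combinatorial Lemmas \ref{lem:wrap}--\ref{lem:move}, which are proved at the end.

\begin{lemma}\label{lem:coef}
For $x\in\mathbb R^d$ let $H=LPL$, $U=\tr H-\ell^\top P\ell/t$ and $b=U-\{\ell^\top\ell-(1^\top\ell)^2/t\}/p$. For scalar $x$ these agree with the earlier definitions of $U$ and $b$. With sums over unordered like pairs,
\begin{align}
q_s(x)&=U(x)+2\sum H_{uv}-V_s(x)/p\label{load}\\
&=b(x)+2\sum(H_{uv}-\ell_u\ell_v/p).\label{pair}
\end{align}
\end{lemma}

\begin{proof}
We have $L\tB L=H-\ell\ell^\top/p$, and the $(u,v)$ entry of $T_sB_tT_s^\top$ is $\mathbb I[s(u)=s(v)]-1/t$. This gives both formulas. The scalar expressions follow from $\tr A^2=S_1$, $\tr(DA^2)=S_2$, $\tr A^3=0$ and $\delta^\top(D-A)\delta=S_0$.
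\end{proof}

Call a corner $u$ \emph{even} if $u_k=a_k$ for an even number of indices $k$. There are $2^{d-1}\ge d$ even corners, at mutual distances at least four. So dominoes at different even corners are disjoint and nonadjacent, whatever their axes.

\begin{proof}[\bf Proof of Theorem \ref{thm:H}(I)]
Since $q_s(0)=p-\sum_hf_h^2/p$, the maximizers are the balanced arrays and the maximum is as stated. It remains to find a random balanced array for which every
\[
c_k:=\tfrac12\partial_kq_s(0)=2z_k-\sum_u\delta_k(u)f_{s(u)}/p
\]
has mean zero.

\emph{Case 1: $m_0\le m<d$.} Put $\bar z_k=(2E_k+2m)/(2p-1)$. The inequality $m\ge m_0$ is equivalent to $\sum_k\bar z_k\le m$. Take $m$ even corners. Pair each with its neighbor along axis $k$ with probability $\bar z_k/m$. With the remaining probability, pair it with the corner at the other end of axis 1. Give distinct treatments to these pairs and to the remaining plots. Then $\E c_k=2\bar z_k-(2E_k+2m+\bar z_k)/p=0$.

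\emph{Case 2: $m\ge d$.} By the separation theorem, a compact convex set that meets every closed orthant contains the origin. So it suffices, for each set $\mathcal K$ of axes, to achieve $\E c_k\ge0$ for $k\in\mathcal K$ and $\E c_k\le0$ for $k\notin\mathcal K$.

Let $j=|\mathcal K|$. Split $p$ into $f_1\ge\dots\ge f_t$ and $j$ into $j_1\ge\dots\ge j_t$, both as evenly as possible. Then $2j_h\le f_h$. Indeed, if $t\ge j$, at least $\min(t,m)\ge j$ of the $f_h$ exceed one. If $t<j$, then $2t\lceil j/t\rceil<4d\le p$.

Plant $j$ dominoes at even corners, one along each axis in $\mathcal K$. Give treatment $h$ to $j_h$ of them, in uniformly random order. Fill the other $p_0=p-2j$ plots, called free, uniformly at random subject to the replications $f_h$. Define
\begin{gather*}
\phi_h=f_h/p,\qquad\alpha_h=(f_h-2j_h)/p_0,\qquad\psi=\sum\alpha_h\phi_h,\\
j\bar\phi=\sum j_h\phi_h,\qquad j\bar\alpha=\sum j_h\alpha_h,\qquad
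G_1=j(\bar\phi-\bar\alpha),\qquad G_2=j(\bar\phi-\psi),
\end{gather*}
with $G_1=G_2=0$ if $j=0$. All $\phi_h\le5/9$. Let $\pi$ be the probability that two given free plots are alike. The expected replication of the treatment on a free plot is
\[
p\psi=1+(p_0-1)\pi+2j\bar\alpha .
\]

Fix $k$ and let $\epsilon=\mathbb I[k\in\mathcal K]$. Along axis $k$ there are $\epsilon$ planted edges, $2j-\epsilon$ edges from a planted to a free plot, and $E_k-2j$ edges between free plots. Therefore
\[
\E c_k=2\epsilon+2(2j-\epsilon)\bar\alpha+2(E_k-2j)\pi-(2j+\epsilon)\bar\phi-(2E_k-2j-\epsilon)\psi .
\]
Put $\theta=(E_k-2j)/(p_0-1)$. Then $1/2\le\theta\le1$, because $2p/3\le E_k<p$ and $p/3+1\ge2d$. Eliminating $\pi$ gives
\begin{equation}\label{Ec}
\E c_k=-2\theta(1-\psi)-4(1-\theta)G_1-(4\theta-2)G_2+\epsilon\{2(1-\bar\phi)+(2G_1-G_2)/j\},
\end{equation}
where the last term is absent if $\epsilon=0$. We claim that
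\begin{equation}\label{G}
2G_2\le G_1\le2j(1-\bar\phi)/(p-2).
\end{equation}

Let $\Delta_h=\phi_h-\alpha_h=2(j_h-j\phi_h)/p_0$. Then $\sum\Delta_h=0$, $G_1=\sum j_h\Delta_h$ and $2G_2=\sum f_h\Delta_h$. Hence
\[
G_1-2G_2=\sum_h\big\{(j_h-\lfloor j/t\rfloor)-(f_h-\lfloor p/t\rfloor)\big\}\Delta_h .
\]
If the bracket is $1$, then $j_h>j/t$ and $\phi_h\le1/t$, so $\Delta_h\ge0$. If it is $-1$, then $j_h\le j/t$ and $\phi_h>1/t$, so $\Delta_h\le0$. This proves the first inequality.

For the second, use $p_0G_1=2\sum j_h^2-2j^2\bar\phi$. If $t\ge j\ge1$, then $\sum j_h^2=j$, and the inequality reduces to $(j-1)(p\bar\phi-2)\ge0$, which is true. If $t<j$, then $d\ge3$ and $p_0\ge7p/9$. Also $\sum j_h^2\le j^2/t+t/4$, and $\bar\phi\ge1/t$ by Chebyshev's sum inequality. So $G_1\le j/(2p_0)\le8j/(9p)$, and (\ref{G}) follows from $\bar\phi\le5/9$.

If $\epsilon=0$, then $j\le d-1\le p/9$. The $\phi_h$ differ by at most $1/p$, so $G_2\ge-1/9$, and then $G_1\ge-2/9$. With $\psi\le5/9$, (\ref{Ec}) gives $\E c_k\le(6-12\theta)/9\le0$.

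If $\epsilon=1$, substitute $\psi=\bar\phi-G_2/j$ in (\ref{Ec}). The coefficient of $G_2$ is then negative. Applying the two inequalities of (\ref{G}) in turn,
\begin{align*}
\E c_k&\ge2(1-\theta)(1-\bar\phi)-(3-2\theta)\frac{2j-1}{2j}\,G_1\\
&\ge\frac{1-\bar\phi}{p-2}\,\big\{2(1-\theta)(p_0-1)-(2j-1)\big\}.
\end{align*}
This is positive, since $(1-\theta)(p_0-1)=p/a_k-1\ge3^{d-1}-1\ge d$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:H}(II)]
As $p\ge3^d$, we have $\omega_0(0)<0<\omega_0(1/p)$, so $0<x_0<1/p$. Let $0<x\le x_0$. Here $H=I+2xA+x^2A^2$. The summand in (\ref{pair}) equals $\omega_0(x)\le0$ for a corner domino and is smaller for any other domino. For a nonadjacent pair it is at most
\[
2x^2-(1+dx)^2/p=\omega_0(x)-x\{2-2x-(1+dx)/p\}<\omega_0(x).
\]
Every array has at least $m$ like pairs. For each integer $z\in[m,d]$ there are arrays whose only like pairs are $z$ dominoes at even corners, along any prescribed axes. They have $q_s=b+2z\omega_0$. Hence $\max_sq_s(x)=b(x)+2m\omega_0(x)$, with the maximizers described in the theorem for $x<x_0$ and for $x=x_0$ respectively.

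The nonnegative quadratic $b+2z\omega_0$ has derivative $2(z-m_0)(2p-2d-1)/p$ at zero. For $z=m$ this is negative, so the quadratic is strictly convex, and its minimizer is $\hat x>0$. For $z=d$ the derivative is positive on $[0,\infty)$. Consequently there is a real $\bar z\in[m,d]$ with
\begin{equation}\label{zbar}
b'(x^*)+2\bar z\,\omega_0'(x^*)=0,
\end{equation}
and we may take $\bar z=m$ if $\hat x<x_0$.

It remains to share $\bar z$ among the axes. For vector $x$, a corner domino along axis $j$ has summand $2x_j-(1+\sum_ix_i)(1+x_j+\sum_ix_i)/p$. So at scalar $x$ the arrays above satisfy
\[
\partial_kq_s=\partial_kb+2(\theta_1z_k-\theta_2z),\qquad
\theta_1=2-\frac{1+dx}p>0,\quad\theta_2=\frac{2+(2d+1)x}p>0,
\]
and $\omega_0'=\theta_1-d\theta_2$. Also $\delta_k^\top B_p\delta_i=0$ for $i\ne k$, where $B_p=I-J/p$. Thus for $0\le x<1/p$,
\[
\partial_kb=4E_kx-2\delta_k^\top\ell/p-2x\,\delta_k^\top B_p\delta_k/t\le4E_k(x-1/p)<0 .
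\]
In particular $\hat x\ge1/p>x_0$ when $m=0$. At $x^*$, the numbers $\bar z_k=(\theta_2\bar z-\partial_kb/2)/\theta_1$ are positive, and they sum to $\bar z$ by (\ref{zbar}). Choose a random integer $z\in[m,d]$ with mean $\bar z$, and direct each of the $z$ dominoes along axis $k$ with probability $\bar z_k/\bar z$. The resulting array lies in $\Q$ and its gradient has mean zero.
\end{proof}

In the rest of the appendix $\lambda>0$. We argue along an arbitrary sequence of instances with $\min_ka_k\to\infty$, and assertions are meant for all sufficiently late instances. This yields the constant $a_0$. The number $p_\partial$ of boundary plots is $o(p)$.

An array is \emph{nearly balanced} if $\max_h|f_h-p/t|=o(p)$. For $x\in[x_-,x_+]$ this is equivalent to $\max_h|\Lambda_h-\bar\Lambda|=o(p)$. It implies that $V_s=\sum(\Lambda_h-\bar\Lambda)\Lambda_h$ and $\partial_kV_s=2\sum(\Lambda_h-\bar\Lambda)\partial_k\Lambda_h$ are $o(p^2)$. On this interval, $0\le w(x)\le(1+2dx)^2/p$.

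We also need a bound on $\nu$. With $\chi=2d\rho<1$ we have $1/\mu=1-\chi$ and $\sigma^2\ge\max(7/16,1-\chi^2)$. Hence
\[
dx_-\le\nu\le0.301\chi+(d/t)\sqrt{1-\chi^2}\le\sqrt{0.301^2+d^2/t^2}.
\]
Since $d/N\le2/25$,
\begin{equation}\label{nu}
\nu<0.315\ \text{ if }t\ge N,\qquad\nu<0.4\ \text{ if }t\ge4d .
\end{equation}

\begin{lemma}\label{lem:wt}
Let $x\in[x_-,x_+]$.

(i) For adjacent interior plots, $H_{uv}=w(x)$. For all other close pairs, $H_{uv}\le-\kappa$, where $\kappa=\kappa(d,\lambda)>0$. The remaining off-diagonal entries vanish. At $x=x_-$ this holds for all $a_k\ge3$.

(ii) Let $s$ be nearly balanced, and let all but $o(p)$ of its close like pairs be interior dominoes. Then
\begin{equation}\label{grad}
\partial_kq_s(x)=4\mu\sigma(z_k-\nu p/d)+16\lambda x_-(dz_k-z)+o(p).
\end{equation}
In particular, $q_s'(x)=4\mu\sigma(z-\nu p)+o(p)$.

(iii) Let $s_0,\dots,s_d$ be as in (ii). Suppose $s_0$ has $o(p)$ dominoes, while $s_k$ has at least $(\nu+0.005)p$ along axis $k$ and $o(p)$ others. Then $0\in\operatorname{conv}\{\nabla q_{s_k}(x):0\le k\le d\}$.
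\end{lemma}

\begin{proof}
(i) With $M=I+\lambda D$,
\[
H=M+x(AM+MA)-\lambda A+x^2AMA-2\lambda xA^2-\lambda x^2A^3 .
\]
For an edge $\{u,v\}$ along axis $k$, let $\epsilon=4d-\delta(u)-\delta(v)$. It vanishes exactly when both plots are interior. The edge lies in $c=\delta(u)-\delta_k(u)\ge2d-2-\epsilon/2$ unit squares, and $(A^3)_{uv}=\delta(u)+\delta(v)-1+c$. Thus
\[
H_{uv}\le w(x)-\epsilon\lambda x(1-3x/2),
\]
with equality if $\epsilon=0$. At distance two, each common neighbor contributes at most $\mu x(x-2\rho)$. At distance three, $H_{uv}\le-\lambda x^2$. Since $0<x_-<\rho<1/4$ and $w(x_-)=0$, the claim holds at $x_-$. It extends to $[x_-,x_+]$ by continuity.

(ii) We have
\[
\partial_kU=2\tr(A_kPL)-2\delta_k^\top P\ell/t=4p\{\mu x-\lambda-(1+2dx)/t\}+o(p).
\]
This is $-4\mu\sigma\nu p/d+o(p)$, because $\rho-x_-=\sigma x_-$. For vector $x$, counting walks of length three shows that an interior edge along axis $j$ has
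\[
H_{uv}=2\mu x_j-\lambda-\lambda\Big\{3x_j^2+\sum_{i\ne j}(4x_ix_j+2x_i^2)\Big\}.
\]
At scalar $x$, its $k$th partial derivative is $\mathbb I[j=k]\{w'(x)+8d\lambda x\}-8\lambda x$. Substituting in (\ref{load}) gives (\ref{grad}).

(iii) Up to $o(1)$, $\nabla q_s/p$ is a fixed invertible linear image of $(z_k/p-\nu/d)_k$. The point $(\nu/d,\dots,\nu/d)$ lies inside the simplex spanned by the $d+1$ vectors $(z_k/p)_k$, at a distance from its boundary that is bounded below. So the $o(1)$ errors do not affect the conclusion.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:few}]
By Lemma \ref{lem:max}, every maximizer of $q_s(x_-)$ is separated and nearly balanced. On separated arrays, (\ref{load}) reads $q_s(x_-)=U(x_-)-V_s(x_-)/p$. This identifies $y^*$ and $\Q$.

Take $s\in\Q$. If fewer than $N$ treatments have $f_h\le1$, then $\sum\lfloor f_h/2\rfloor\ge(p-N)/3$. Otherwise all $f_h\le2$ by Lemma \ref{lem:max}, and the sum is at least $p-t\ge p/3$. So both parts of Lemma \ref{lem:move} apply. Permuting interior plots preserves all loads, and hence the $d+1$ resulting arrays lie in $\Q$. Now (\ref{nu}) and Lemma \ref{lem:wt}(iii) give (\ref{hull}).

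To bound $V^*$ we use the theorem of Hajnal and Szemer\'edi (1970): a graph of maximum degree less than $t$ has a proper $t$-coloring whose class sizes differ by at most one. Apply it to the boundary plots, with close plots joined. Then give the interior plots, one at a time, to a treatment of smallest current load. Let $\hat\ell=1+2dx_-$, and let $\Lambda_{\min}$ be the smallest final load.

A treatment that received an interior plot has load at most $\Lambda_{\min}+\hat\ell$. Therefore $\hat\ell(p-p_\partial)/t\le\Lambda_{\min}+\hat\ell$. Any other treatment has load at most $\hat\ell(p_\partial/t+1)\le\hat\ell(p-p_\partial)/t$. So all loads lie in an interval of length $\hat\ell$, and $V_s\le t\hat\ell^2/4$. Lemma \ref{lem:move}(i) makes the array separated without changing its loads.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:many}]
Let $x\in[x_-,x_+]$. In any array, at least $t-p/2>N$ treatments have $f_h\le1$. By Lemma \ref{lem:max}, a maximizer of $q_s(x)$ is separated and has all $f_h\le2$. If it has $z$ dominoes and $i$ other like pairs, then $z+i\ge m$. By the rearrangement inequality, the smallest value of $\sum\ell_u\ell_v$ over $i$ disjoint pairs is $F_i(x)$, defined by the same formula for all $i\le p/2$. This is strictly increasing in $i$. So (\ref{pair}) gives
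\begin{equation}\label{zi}
q_s(x)\le b(x)+2z\omega(x)-2F_i(x)/p .
\end{equation}

Conversely, let $m\le z+i\le p/3$ and fix an axis. We construct a separated array with all $f_h\le2$ and $z$ dominoes along that axis, for which (\ref{zi}) is an equality for every scalar $x$. Place $z$ disjoint interior dominoes. Outside them choose $i$ disjoint pairs with the degrees prescribed by $F_i$. Give distinct treatments to all these pairs and the remaining plots.

Suppose one of the $i$ pairs, $\{u,v\}$, is close. Distinct corners are not close, so we may assume that $u$ is not a corner. Exchange its treatment with that of a plot $u'$ of the same degree outside the dominoes. Choose $u'$ at distance more than three from $v$, and with its partner, if any, at distance more than three from $u$. At most $2N$ plots are excluded, while the number of candidates tends to infinity. Repeating this step completes the construction.

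Since $\omega<0$ on $[x_-,x_+)$ and $\omega(x_+)=0$, it follows that $\max_sq_s=\max_ig_i$ on $[x_-,x_+]$. The maximizers are as stated in (I) and (II).

To prove (\ref{hull}), add $g_+=b+2\lfloor p/3\rfloor\omega$ to the family $g_0,\dots,g_m$. Let $G$ be the maximum of the enlarged family. Each member is some $q_s$, so $G$ is convex and equals $\max_sq_s$ on $[x_-,x_+]$. Because $w(x_-)=0$, (\ref{pair}) and the minimality of $F_m$ give $G(x_-)=g_m(x_-)$. Also $G(x_+)=g_+(x_+)$. By Lemma \ref{lem:wt}(ii) and (\ref{nu}), $g_m'(x_-)<0<g_+'(x_+)$. Hence $x^*$ minimizes $G$ on $\mathbb R$, and some mixture of the members attaining $G(x^*)$ has derivative zero at $x^*$.

Realize this mixture by arrays whose dominoes all lie along axis $k$. By Lemma \ref{lem:wt}(ii), its mean number of dominoes is $\nu p+o(p)$. Its mean gradient has coordinate sum exactly zero, and its $j$th coordinate is
\[
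(4\mu\sigma+16d\lambda x_-)\,\nu p\,\{\mathbb I[j=k]-1/d\}+o(p).
\]
After scaling, these $d$ gradients converge within the sum-zero hyperplane to the vertices of a regular simplex centered at the origin. This proves (\ref{hull}).

Finally, if $m\le x_-p\le\nu p/2$, then $g_0'<0$ on $[x_-,x_+]$ by Lemma \ref{lem:wt}(ii). Since $g_0(x_+)=G(x_+)$, we get $x^*=x_+$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:asy}]
By (\ref{load}) and Lemma \ref{lem:wt}(i), $q_s(x_-)\le U(x_-)$ for all $s$. So (i) follows from Lemma \ref{lem:sym}(i).

The expression in (ii) is $U(x_-)/p+o(1)$, so only a lower bound is needed. For $t\ge N$ it follows from Theorems \ref{thm:les}, \ref{thm:few} and \ref{thm:many}, together with the first claim of Lemma \ref{lem:max}. For $4d\le t<N$, apply Lemma \ref{lem:wrap} with multiplicities as equal as possible. Apply it once to $\Omega$, and once for each $k$ to a domino tiling along axis $k$, leaving over at most one layer, which is filled arbitrarily. The $d+1$ arrays have $q_s(x_-)=U(x_-)-o(p)$. They satisfy the hypotheses of Lemma \ref{lem:wt}(iii) by (\ref{nu}). Now use Lemma \ref{lem:sym}(ii).

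For (iii), summing the traces of (\ref{les2}) over $g$ gives $\sum_sp_sq_s'(x^*)=0$. By Lemma \ref{lem:max}, Lemma \ref{lem:wt}(ii) applies uniformly on $\Q$, and the claim follows.
\end{proof}

The next lemma combines a standard lattice coloring with the wrap-around rule of McNaughton (1959).

\begin{lemma}\label{lem:wrap}
Consider a $d$-dimensional box with $n$ points, all of whose sides tend to infinity. Let $n_1+\dots+n_t=n$ and $\max_hn_h\le n/(4d)+o(n)$. Then there is a labeling with these multiplicities and only $o(n)$ close like pairs. If $\max_hn_h\le n/(9d)$, then in addition the labels $h$ and $h+1$ never occupy close points.
\end{lemma}

\begin{proof}
Color $u$ by $c(u)=\sum_k(2k-1)u_k\bmod4d$. Close points have different colors. Indeed, the difference of the sums is odd at distances one and three, and at distance two it is nonzero with absolute value at most $4d-2$.

Let $r(u)$ be the lexicographic rank of $u$, with the first coordinate running fastest. List the points by color, and by rank within a color. Colors are cyclic along axis 1, so $u$ has position $\{c(u)n+r(u)\}/(4d)+o(n)$. Close points have ranks differing by $o(n)$. Their positions therefore differ by at least $n/(4d)-o(n)$.

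Assign the labels $1,\dots,t$ in consecutive runs along the list. Only boundedly many runs are long enough to contain a close pair, and in each of them only $o(n)$ points belong to one. The last claim follows from $2/(9d)<1/(4d)$.
\end{proof}

The lemma also applies to a box tiled by aligned pairs of plots along one axis. The tiles themselves form a box, and close plots in different tiles belong to close tiles.

\begin{lemma}\label{lem:max}
Let $t\ge N$ and $x\in[x_-,x_+]$, and let $s$ maximize $q_s(x)$. Then $q_s(x)\ge U(x)-o(p)$, and $s$ is nearly balanced and separated. If at least $N$ treatments have $f_h\le1$, then all $f_h\le2$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:wrap} gives a balanced array with $o(p)$ close like pairs, which proves the first claim. By (\ref{load}) and Lemma \ref{lem:wt}(i), $q_s\le U+O(1)-V_s/p$. Hence $V_s=o(p^2)$, and $s$ is nearly balanced.

Suppose $u$ belongs to a close like pair that is not an interior domino. Since $t\ge N$, we can give $u$ a treatment that occurs on no plot close to it. This raises $\sum H_{uv}$ by at least $\kappa-O(1/p)$ and changes $V_s$ by $o(p)$. It thus increases $q_s$, a contradiction.

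For the last claim, suppose $f_h\ge3$. Choose a plot $u$ with treatment $h$, outside the dominoes if possible. Give it a treatment that occurs at most once, and on no plot close to $u$. If $u$ was in no domino, (\ref{pair}) increases by at least
\[
2\ell_u\{2(1+dx)-(1+2dx)\}/p>0 .
\]
Otherwise $h$ occupied at least four plots, all interior. The increase is then at least $2\{2(1+2dx)^2/p-w(x)\}>0$. Both cases contradict maximality.
\end{proof}

\begin{lemma}\label{lem:move}
Let $t\ge N$, and let $s$ be nearly balanced with no close like pair of boundary plots. By permuting the treatments on the interior plots one can obtain

(i) a separated array without dominoes;

(ii) for each $k$, a separated array with at least $0.32p$ dominoes, all along axis $k$, provided that $\sum_h\lfloor f_h/2\rfloor\ge p/3-o(p)$.
\end{lemma}

\begin{proof}
We first plant dominoes, none in the case of (i), and then repair the array. Call a close like pair \emph{bad} if it is not a planted domino. The boundary is never changed, so every bad pair contains an interior plot.

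\emph{Case 1: $t\ge2N$.} For (i), fill the interior by Lemma \ref{lem:wrap}. For (ii), cut the interior into two boxes, the first having even length along axis $k$ and $0.65p+o(p)$ plots. The interior treatments contain at least $p/3-o(p)$ disjoint equal pairs, enough to tile the first box with dominoes. Arrange such pairs on the tiles, and the remaining treatments on the second box, by Lemma \ref{lem:wrap}. Its hypothesis holds because $f_h\le p/(2N)+o(p)$ and $N>12d$. In both constructions there are $o(p)$ bad pairs.

We remove them by exchanges, in the manner of Sauer and Spencer (1978). Let $u$ be an interior plot in a bad pair. Choose an interior plot $v$ at distance more than three from $u$, such that $s(v)$ occurs on no plot close to $u$ and $s(u)$ occurs on no plot close to $v$. The number of excluded plots is at most
\[
2(N-1)\max_hf_h+N+p_\partial\le(1-1/N)p+o(p),
\]
so $v$ exists. Exchanging the two treatments removes a bad pair, creates no close like pair, and destroys at most two dominoes. After $o(p)$ exchanges the array is separated. In (ii), $0.325p-o(p)$ dominoes remain.

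\emph{Case 2: $N\le t<2N$.} For (i), again fill the interior by Lemma \ref{lem:wrap}. For (ii), omit one or two layers of the interior so that its length along axis $k$ is even. More than $t$ plots are omitted, so there are enough equal pairs to tile the rest. Arrange them by Lemma \ref{lem:wrap}, and put the leftover treatments on the omitted layers. As $t>12d$, the last claim of that lemma applies in both constructions.

Remove the $o(p)$ bad pairs one at a time, by giving an interior plot of the pair a treatment that occurs on no plot close to it. This alters the replications by $o(p)$. For each $h$, there are still $p/t-o(p)$ interior plots with treatment $h$ that are close to no plot with treatment $h-1$ or $h+1$. Such a plot can be switched to an adjacent label without creating a close like pair, and each switch disqualifies at most $N$ such plots. Since $t$ is bounded, $o(p)$ switches restore all the original replications. Each change destroys at most one domino, so in (ii) there remain $p/2-o(p)$ of them.
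\end{proof}

\bigskip
\noindent{\bf References}
\begin{list}{}{\leftmargin2.3em\itemindent-2.3em\itemsep0pt}
\item Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. {\it J. Roy. Statist. Soc. Ser. B} {\bf 36} 192--236.
\item Hajnal, A. and Szemer\'edi, E. (1970). Proof of a conjecture of P. Erd\H os. In {\it Combinatorial Theory and Its Applications II} 601--623. North-Holland, Amsterdam.
\item Hedayat, A. S., Xu, H. and Zheng, W. (2017). Universally optimal designs for the two-dimensional interference model. arXiv:1705.08074.
\item Hedayat, A. S., Xu, H. and Zheng, W. (2020). Optimal designs for the two-dimensional interference model. {\it J. Amer. Statist. Assoc.} {\bf 115} 1812--1821.
\item Kiefer, J. (1975). Construction and optimality of generalized Youden designs. In {\it A Survey of Statistical Design and Linear Models}. North-Holland, Amsterdam.
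\item Kunert, J. and Martin, R. J. (2000). On the determination of optimal designs for an interference model. {\it Ann. Statist.} {\bf 28} 1728--1742.
\item Kunert, J. and Mersmann, S. (2011). Optimal designs for an interference model. {\it J. Statist. Plann. Inference} {\bf 141} 1623--1632.
\item Kushner, H. B. (1997). Optimal repeated measurements designs: The linear optimality equations. {\it Ann. Statist.} {\bf 25} 2328--2344.
\item Leroux, B. G., Lei, X. and Breslow, N. (2000). Estimation of disease rates in small areas: A new mixed model for spatial dependence. In {\it Statistical Models in Epidemiology, the Environment, and Clinical Trials} 179--191. Springer, New York.
\item McNaughton, R. (1959). Scheduling with deadlines and loss functions. {\it Management Sci.} {\bf 6} 1--12.
\item Morgan, J. P. and Uddin, N. (1991). Two-dimensional design for correlated errors. {\it Ann. Statist.} {\bf 19} 2160--2182.
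\item Sauer, N. and Spencer, J. (1978). Edge disjoint placement of graphs. {\it J. Combin. Theory Ser. B} {\bf 25} 295--302.
\item Uddin, N. and Morgan, J. P. (1997). Universally optimal designs with blocksize $p\times2$ and correlated observations. {\it Ann. Statist.} {\bf 25} 1189--1207.
\item Zheng, W. (2015). Universally optimal designs for two interference models. {\it Ann. Statist.} {\bf 43} 501--518.
\item Zheng, W., Ai, M. and Li, K. (2017). Identification of universally optimal circular designs for the interference model. {\it Ann. Statist.} {\bf 45} 1462--1487.
\end{list}

\end{document}
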